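# Linearization and Efficient Inference for Generalized Latent Variable Models with Many Covariates and Many Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear model, covariates and latent variables can be removed by projection. With binary or count responses this device is unavailable, and existing inference theory requires few latent variables and few or sparse covariate effects. We show that the nonlinear model can be converted into a linear one. We consider $n$ subjects, $q$ mixed-type responses, $p<n$ covariates with dense coefficients, and an unknown number $K$ of latent variables. The responses are sub-exponential, with known smooth mean and variance functions and bounded or slowly growing linear predictors. We assume that subjects and items have polynomially small leverage, and that each latent dimension, net of the covariates, exceeds the noise level by a polynomial factor. For balanced designs with $\log n\asymp\log q$, this allows $p\le n^{1-\alpha}$ and $K\le(n\wedge q)^{1-\alpha}$ for any fixed $\alpha>0$. Without an initial estimator, we construct a matrix that equals the linear predictors plus independent noise, up to a remainder that is negligible in every fixed direction. This gives efficient estimators of smooth functionals. If the covariate under study affects sufficiently few responses, whose identities are unknown, its effects are estimated with the variance of an oracle that observes the latent variables. The conversion can be impossible at constant leverage or when a factor lies at the noise level. Our construction uses a bounded but very large number of sample splits, and its purpose is to establish what is attainable.

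*Keywords:* Nonlinear Factor Models; Latent Confounders; Diverging Latent Dimension; Higher-Order Bias Correction; Alternating Algorithm

## 1 Introduction

Many studies record a large number of responses on each subject and ask how each response depends on observed covariates. The answer can be distorted by unobserved characteristics that are related to both. In the linear framework this problem is handled by projection. One removes the covariates by least squares, extracts latent directions from the residuals, and separates direct from confounded effects (Leek and Storey, 2008; Wang et al., 2017; Bing et al., 2024). The first step needs no sparsity, since every least squares contrast is asymptotically normal once the largest leverage tends to zero (Huber, 1973).

Responses in educational testing and genomics are usually binary or counts. For such data, Wang (2022) and Chen et al. (2021) study likelihood inference with a fixed number of factors. Du et al. (2025) and Ouyang et al. (2026a) treat item-specific effects of low-dimensional covariates. Cui and Xu (2026) and Huang and Gu (2026) analyze suitably initialized gradient methods, and the latter obtain efficient inference for factors and loadings.

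Our starting point is Ouyang et al. (2026b), who combine an alternating algorithm with debiasing and allow $p\gg n$. Their latent dimension is fixed and known, and their algorithm needs a consistent initial estimator. Their condition for normality implies that each item has $o(n^{1/3})$ nonzero covariate effects. They identify the loss of projection techniques as a central obstacle in the nonlinear model.

These restrictions matter. An assessment may adjust for many categorical background variables whose effects are not sparse, and an expression study may need a number of latent variables that is large relative to $\sqrt n$. Even when all regressors are observed, maximum likelihood can be biased at dimension $\sqrt n$ (Portnoy, 1988; see also Sur and Candès, 2019), and the jackknife analysis of Lin et al. (2024) reaches dimension $n^{2/3}$. Table 1 summarizes the closest work.

| | Covariates | Latent dimension | Computation assumed or used |
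|---|---|---|---|
| Wang (2022); Chen et al. (2021) | none or fixed number | fixed | global optimizer |
| Du et al. (2025); Ouyang et al. (2026a) | low-dimensional | low | global optimizer |
| Huang and Gu (2026) | intercept | bounded in the main results | spectral start |
| Ouyang et al. (2026b) | $p\gg n$; $o(n^{1/3})$ effects per item | fixed, known | consistent start |
| **This paper** (balanced designs) | $p\le n^{1-\alpha}$; dense nuisance effects | up to $(n\wedge q)^{1-\alpha}$, unknown | contractions and convex programs, started at zero |

*Table 1: Inference results for nonlinear latent variable models.*

We ask whether the obstacle is intrinsic. Our answer is that it is not, as long as leverages are polynomially small and the latent signal is polynomially above the noise. Under these conditions, and regularity conditions on the responses, we prove three results.

1. The *oracle working response*, which is the linear predictor plus independent centered noise, can be reproduced from the data up to a negligible remainder (Theorem 1). Linear projections can therefore be used again.
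2. Every sufficiently smooth functional of the linear predictors has an estimator with the efficient first-order expansion (Theorem 2).
3. If one covariate affects sufficiently few items, its effects admit normal confidence intervals with the oracle variance (Theorem 3). No anchor items are needed, and the other $p-1$ covariates may affect every item.

The factors may have very different strengths, and no model links the covariates to the latent variables. We do not cover $p\ge n$, so our setting and that of Ouyang et al. (2026b) are not nested.

Several ingredients are known. Evaluating a Taylor polynomial at independent estimates is a standard way to estimate smooth functionals (Nemirovski, 2000; Koltchinskii and Li, 2023). It is related to higher-order influence functions and orthogonal moments (Robins et al., 2008; Bonhomme et al., 2026). We also use working responses (Nelder and Wedderburn, 1972), weakly concave thresholding (Zhang, 2010), completion by Schur complements (Cai et al., 2016), and cross-fitting (Chernozhukov et al., 2018). Taylor corrections presuppose accurate preliminary estimates, which are not available here. Our main technical contribution is a recursion that produces independent, nearly unbiased estimates from a zero start.

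Section 2 describes the model and its difficulties. Section 3 gives the procedure, Section 4 states the results, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

*Notation.* Let $N=nq$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise maximum norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Linear operators on matrices carry the norm induced by $\|\cdot\|_F$. The matrix $P_A$ projects onto the column space of $A$, $Q_A=I-P_A$, and $A^+$ is the pseudoinverse. For an odd function $\psi$, the matrix $\psi(x)$ is obtained by applying $\psi$ to the singular values of $x$. A tuple of matrices is identified with a block-diagonal matrix. A random matrix $\xi$ is $t$-*sub-Gaussian* if $\mathbb E e^{\langle v,\xi\rangle}\le e^{t^2\|v\|_F^2/2}$ for all $v$. Such a matrix has mean zero, and its entries may be dependent.

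## 2 Model Setup

### 2.1 Generalized Latent Variable Models

We observe responses $Y=(y_{ij})\in\mathbb R^{n\times q}$ and covariates $X\in\mathbb R^{n\times p}$, including an intercept. The responses are independent, with

$$
\mathbb E y_{ij}=\mu_{ij}(w_{ij}),\qquad \operatorname{Var}(y_{ij})=V_{ij}(w_{ij}),\qquad W=(w_{ij})=XB^\top+U\Gamma^\top. \tag{1}
$$

The functions $\mu_{ij}$ and $V_{ij}$ are known and act entrywise on matrices. The effects $B=(\beta_{jk})\in\mathbb R^{q\times p}$, latent variables $U\in\mathbb R^{n\times K}$, loadings $\Gamma\in\mathbb R^{q\times K}$ and dimension $K\ge0$ are unknown. We treat $X$ and $U$ as fixed arrays, and assume that $Z=(X,U)$ and $\Gamma$ have full column rank. Define

$$
E=\frac{Y-\mu(W)}{\mu'(W)},
$$

with entrywise division. The oracle working response $W+E$ follows a linear latent variable model with independent errors. It cannot be computed, because it depends on $W$.

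The tangent space $\mathcal T$ of the model at $W$ has orthogonal projection $P_{\mathcal T}\Delta=\Delta-Q_Z\Delta Q_\Gamma$. Let $\mathcal I(x)$ denote entrywise multiplication by $\mu'(x)^2/V(x)$, and put $\mathcal I=\mathcal I(W)$. The weighted least squares projection onto $\mathcal T$ is

$$
\mathcal P=(P_{\mathcal T}\mathcal IP_{\mathcal T}+I-P_{\mathcal T})^{-1}P_{\mathcal T}\mathcal I. \tag{2}
$$

The covariance of $\mathcal PE$ is $(P_{\mathcal T}\mathcal IP_{\mathcal T})^+$. For responses from natural exponential families, this is the inverse Fisher information on $\mathcal T$.

**Remark 1.** Replacing $(B,U)$ by $(B+\Gamma A,\,U-XA^\top)$ leaves $W$ unchanged. Each column of $B$ is thus identified only modulo the column space of $\Gamma$. Theorems 1 and 2 concern identified quantities. In Theorem 3 we resolve the ambiguity for one column through its sparsity, an idea used by Wang et al. (2017), Chen et al. (2023) and Ouyang et al. (2026a).

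### 2.2 Background and Challenges

In a balanced design, a fitted linear predictor has variance of order $(p+K)/n+K/q$. Curvature of the link turns this variance into a bias of the same order, which can far exceed $n^{-1/2}$. Reaching every exponent below one therefore calls for corrections of arbitrarily high order. Two features of the model make these difficult.

- There are two nonlinearities. The link acts on entries, whereas the rank constraint acts on singular values. The first can be expanded when errors are small in $\|\cdot\|_{\max}$, and the second when they are small in $\|\cdot\|$.
- The usual error bounds justify neither expansion. The Frobenius rate $\{pq+K(n+q)\}^{1/2}$ does not control individual entries. It also exceeds the natural size $(nq/K)^{1/2}$ of a latent singular value once $K^2\gg n\wedge q$ or $pK\gg n$.

Our update acts like a high-order Taylor correction when its inputs are accurate. When they are inaccurate, it depends on them only weakly.

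## 3 Proposed Algorithm and Inference Method

The procedure uses the quantities $\epsilon$ and $M$ that appear in the assumptions of Section 4. Set

$$
m=\lceil8/\epsilon\rceil,\qquad \rho=N^{-\epsilon/4},\qquad \eta=N^{-\epsilon/3},\qquad \tau=N^{\epsilon/2}\sqrt{n+q}.
$$

### 3.1 Alternating Algorithm

**Corrected evaluation.** For a smooth map $f$ and inputs $\mathbf x=(x_0,\dots,x_m)$, define

$$
\mathsf T_f(z;\mathbf x)=f(x_0)+Df(x_0)[z-x_0]+\sum_{r=2}^m\frac1{r!}D^rf(x_0)[x_1-x_0,\dots,x_r-x_0].
$$

Given $x_0$, this is affine in $z$ and in each other input. To guard against poor inputs, we first pull them toward $z$:

$$
f^\sharp(z;\mathbf x)=\mathsf T_f(z;\tilde x_0,\dots,\tilde x_m),\qquad \tilde x_a=z+\operatorname{clip}(x_a-z). \tag{3}
$$

For $f=\mu$, the clip truncates entries to $[-\rho,\rho]$. For all other maps, it truncates singular values at $\eta\tau$.

**Folds.** Let $G_0=\sum_{t=0}^{m-1}(m+1)^t$ and $G=6(m+1)G_0$. Assign subjects to groups $I_1,\dots,I_G$, and items to groups $J_1,\dots,J_G$, independently and uniformly. The blocks $I_g\times J_{g+l}$, $1\le g\le G$, form diagonal $l$, with indices taken modulo $G$. A *fold* is the union of diagonals $2a$ and $2a+1$. There are $G/2$ disjoint folds.

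**Denoising.** Fix a smooth odd function $\psi$ with $\psi(s)=s$ near zero, $\psi(s)=0$ for $s\ge\tau/(4G)$, and $-M^{-2}\le\psi'\le1$. For a block with row set $I$, or for the whole matrix, put

$$
\Pi(x)=x-\psi(Q_{X_I}x).
$$

This map keeps the covariate component and the large singular values of the residual. On a fold it acts block by block.

**Completion.** To fill block $(I,J)$ from blocks $(I,J')$, $(I',J')$ and $(I',J)$, let $H=X_IX_{I'}^+$ and

$$
\ell(x)=(A_1,A_0,A_2)=\big(x_{IJ'}-Hx_{I'J'},\ \ Q_{X_{I'}}x_{I'J'},\ \ Q_{X_{I'}}x_{I'J}\big).
$$

For a triple $z=(A_1,A_0,A_2)$, let $S(z)=(S_1,S_2)$ solve the strictly convex problem

$$
\min_{\|S_1\|,\|S_2\|\le G}\ \|A_1-S_1A_0\|_F^2+\|A_2-A_0S_2\|_F^2+\tau^2(\|S_1\|_F^2+\|S_2\|_F^2). \tag{4}
$$

Fix smooth odd functions $g$ and $\chi$ such that $g(s)=1/s$ for $s\ge\tau/(2G)$, $\chi(s)=s$ on $[0,2G\tau]$, and $\chi$ is constant beyond $3G\tau$. Define

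$$
F_S(z)=S_1A_2+A_1S_2-S_1A_0S_2+\chi(A_1-S_1A_0)\,g(A_0)^\top\chi(A_2-A_0S_2).
$$

This is a version of $A_1A_0^+A_2$ that remains stable when $A_0$ is ill conditioned.

**Algorithm 1** (one update). *Input:* a fold $\Omega$ and matrices $\mathbf x=(x_0,\dots,x_m)$.

*Step 1.* On $\Omega$, alternate a link step and a denoising step to obtain the fixed point of

$$
x\longmapsto\Pi^\sharp\big(x+M^{-1}\{Y-\mu^\sharp(x;\mathbf x)\};\ \mathbf x\big). \tag{5}
$$

*Step 2.* Fill the remaining diagonals in cyclic order. For $(I,J)=(I_g,J_{g+l})$, take $(I',J')=(I_{g+1},J_{g+l-1})$. With $z=\ell(x)$ and $z_a=\ell(x_a)$, set

$$
x_{IJ}=Hx_{I'J}+\mathcal F(z;\mathbf z),\qquad \mathcal F(z;\mathbf z)=F_S^\sharp(z;\mathbf z)\ \text{ at }\ S=S\big(z+\operatorname{clip}(z_0-z)\big).
$$

Here $S$ is held fixed when derivatives are taken.

*Step 3.* Return $\Pi^\sharp(x;\mathbf x)$, computed on the whole matrix.

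We arrange these updates in a tree of depth $m$, in which each internal node has $m+1$ children and its own fold. Leaves return the zero matrix. We call the output at the root a *replicate*. It uses $G_0$ folds.

### 3.2 Debiased Estimator

Divide the folds into three equal sets, numbered $0,1,2$. From set $b$, compute $m+1$ replicates $\mathbf x^{(b)}$ on disjoint folds. Let $O_2$ consist of the entries in set 1, and let $O_1$ consist of all other entries. Then $\mathbf x^{(b)}$ does not use $O_b$. The *linearized response* is

$$
R=x_0^{(b)}+\frac{Y-\mathsf T_\mu(x_0^{(b)};\mathbf x^{(b)})}{\mu'(x_0^{(b)})}\quad\text{on }O_b,\qquad b=1,2. \tag{6}
$$

Define $\mathcal P(x)$ by using $D\Pi(x)$ and $\mathcal I(x)$ in place of $P_{\mathcal T}$ and $\mathcal I$ in (2). We estimate a functional $\phi(W)$ by

$$
\hat\phi=\mathsf T_\phi(x_1^{(0)};\mathbf x^{(0)})+\sum_{b=1}^2D\phi(x_0^{(b)})\,\mathcal P(x_0^{(b)})\big[(R-x_1^{(0)})\mathbf 1_{O_b}\big]. \tag{7}
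$$

For scalar $\phi$, the standard error is

$$
\widehat{\rm se}(\phi)=\|\mathcal I(x)^{-1/2}\mathcal P(x)^*\nabla\phi(x)\|_F\quad\text{at }x=x_0^{(0)}.
$$

Any expression that is undefined is set to zero.

For covariate $k$, let $a_X=X(X^\top X)^{-1}e_k$. Let $\Lambda(x)$ project onto the right singular vectors of $Q_Xx$ whose singular values exceed $\tau/2$, and put $d(x)=\{I-\Lambda(x)\}x^\top a_X$.

**Algorithm 2** (effects of covariate $k$).

*Step 1.* Compute $\hat\Lambda$ and $\hat d$ by (7), and set $\lambda=N^{\epsilon/2}\|\hat\Lambda\|_{\max}$.

*Step 2.* Find $\hat b\in\arg\min_b\{\|\hat d+\hat\Lambda b-b\|_\infty+\lambda\|b\|_1\}$.

*Step 3.* Return $\tilde\beta_{jk}=(\hat d+\hat\Lambda\hat b)_j$. Let $\widehat{\rm se}_{jk}$ be the standard error of the functional $x\mapsto\{d(x)+\Lambda(x)\hat b\}_j$, with $\hat b$ held fixed.

Step 2 is a penalized recovery program of the type studied by Juditsky and Nemirovski (2011).

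## 4 Theoretical Results

Fix $\epsilon\in(0,1/2)$ and a known sequence $M=N^{o(1)}$ with $M\ge\log N$. All statements are for sufficiently large $N$. The letter $C$ denotes a quantity $c_1M^{c_2}$, where $c_1,c_2$ depend only on $\epsilon$ and may change between occurrences. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(N^{-A})$ for every $A$, uniformly over the parameters.

**Assumption 1.** For all $i,j$, we have $|w_{ij}|\le M$, and $y_{ij}-\mathbb Ey_{ij}$ has sub-exponential norm at most $M$. On $\mathbb R$, the functions $\mu_{ij}'$ and $V_{ij}$ take values in $[M^{-1},M]$, $|V_{ij}'|\le M$, and $|\mu_{ij}^{(r)}|\le M$ for $2\le r\le m+1$.

The functions $\mu$ and $V$ can be modified outside a known interval containing the $w_{ij}$ without changing the model. Assumption 1 therefore covers any mixture of logistic, probit, Poisson and known-variance Gaussian responses with bounded predictors. For logistic responses, a known bound of order $o(\log N)$ on the predictors is enough.

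**Assumption 2.** We have $n,q\ge N^\epsilon$. The leverages $h_Z=\max_i(P_Z)_{ii}$ and $h_\Gamma=\max_j(P_\Gamma)_{jj}$ are at most $N^{-\epsilon}$.

**Assumption 3.** If $K\ge1$, the smallest nonzero singular value $\sigma$ of $Q_XU\Gamma^\top$ satisfies $\sigma^2\ge N^\epsilon(n+q)$.

Call a design *balanced* if $h_Z$ and $h_\Gamma$ are within logarithmic factors of $(p+K)/n$ and $K/q$, and $\sigma^2\gtrsim nq/K$. If $\log n\asymp\log q$, a balanced design satisfies Assumptions 2 and 3 for some $\epsilon>0$ whenever

$$
p\le n^{1-\alpha},\qquad K\le(n\wedge q)^{1-\alpha}
$$

for a fixed $\alpha>0$. Assumption 3 also permits weaker factors, and places no bound on the ratio of the largest to the smallest strength.

We first describe the algorithm's output. Call a random matrix $\xi$ *admissible* if it is $C$-sub-Gaussian and $(I-P_{\mathcal T})\xi$ is $C\eta$-sub-Gaussian.

**Proposition 1.** *Under Assumptions 1–3, the map (5) is a contraction with constant $1-M^{-4}/2$, for all data and all inputs. The output of a node at height $t\le m$ equals $W+\xi+e$, where $\xi$ is admissible and, w.o.p.,*

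$$
\|e\|_F\le C\rho^t\sqrt N+CN^{-3/2}.
$$

*Given the groups, $\xi$ depends only on the responses used in that node's subtree.*

Each level thus removes a polynomial factor from the part of the error that is not centered noise. This leads to our main result.

**Theorem 1 (Linearization).** *Under Assumptions 1–3, the matrix in (6) satisfies*

$$
R=XB^\top+U\Gamma^\top+E+\zeta+e,
$$

*where $\zeta$ is $N^{-\epsilon/5}$-sub-Gaussian and $\|e\|_F\le N^{-1}$ w.o.p.*

For every deterministic $v$ with $\|v\|_F=1$, the statistic $\langle v,R\rangle$ differs from its oracle version $\langle v,W+E\rangle$ by $o_p(1)$. This includes directions in which a tiny entrywise bias would accumulate over all $N$ responses.

To state the next result, call $f$ *$t$-regular* on a convex set if, on that set and for $1\le r\le m+1$,

$$
\|D^rf(x)[d_1,\dots,d_r]\|_\bullet\le Ct^{1-r}\|d_1\|_\bullet\prod_{a=2}^r\|d_a\|, \tag{8}
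$$

both when $\|\cdot\|_\bullet$ is the Frobenius norm and when it is the operator norm. *Regular* means $\tau$-regular, and the set is the whole space unless specified. Let $\mathcal D=\{x:\|x-W\|\le\eta\tau\}$.

**Theorem 2 (Efficient Estimation).** *Suppose that Assumptions 1–3 hold and that $\phi$ satisfies the Frobenius version of (8) on $\mathcal D$ with $t=\tau$. Then*

$$
\hat\phi=\phi(W)+D\phi(W)[\mathcal PE]+\zeta+e,
$$

*where $\zeta$ is $C\rho$-sub-Gaussian and $\|e\|_F\le N^{-1/2}$ w.o.p. If $\phi$ is scalar and $\|P_{\mathcal T}\nabla\phi(W)\|_F\ge1/C$, then*

$$
\{\hat\phi-\phi(W)\}/\widehat{\rm se}(\phi)\xrightarrow{d}\mathcal N(0,1).
$$

For natural exponential families, the leading term has the Cramér–Rao variance. One example is a subject's score $e_i^\top Wc$, where $c$ is a unit vector with $\|P_\Gamma c\|_2\ge1/C$. The expansion also applies to the rescaled loading projector $\sigma\Lambda$.

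For the covariate effects, let $s_k$ be the number of items with $\beta_{jk}\ne0$.

**Assumption 4.** We have $K\ge1$ and $s_k(h_\Gamma+\sigma^{-1})\le N^{-\epsilon}$.

This restricts only the covariate under study. In a balanced design with $q\le nK$, it asks that $s_k$ be polynomially smaller than $q/K$. Let $\mathcal I_j$ be the diagonal matrix of the weights $\mu_{ij}'(w_{ij})^2/V_{ij}(w_{ij})$, $1\le i\le n$, and put

$$
\omega_j=\mathcal I_jZ(Z^\top\mathcal I_jZ)^{-1}e_k,\qquad {\rm se}_{jk}^2=e_k^\top(Z^\top\mathcal I_jZ)^{-1}e_k.
$$

These are the efficient weights and variance for the regression of item $j$ on $X$ and the true $U$.

**Theorem 3 (Asymptotic Normality).** *Under Assumptions 1–4, w.o.p. and simultaneously for all $j$,*

$$
|\tilde\beta_{jk}-\beta_{jk}-\omega_j^\top Ee_j|\le N^{-\epsilon/5}\,{\rm se}_{jk},\qquad |\widehat{\rm se}_{jk}/{\rm se}_{jk}-1|\le N^{-\epsilon/5}.
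$$

*For each $j$, $(\tilde\beta_{jk}-\beta_{jk})/\widehat{\rm se}_{jk}\xrightarrow{d}\mathcal N(0,1)$.*

No lower bound on the nonzero effects is required, and $\omega_j$ is not assumed to come from a sparse decorrelation vector. Collinearity between covariate $k$ and the latent variables is reflected in ${\rm se}_{jk}$, exactly as it would be if $U$ were observed.

Finally, the margins in Theorem 1 cannot simply be dropped.

**Proposition 2.** *Consider logistic responses with $n=q$ and $|w_{ij}|\le2$. Suppose that either (i) Assumption 3 is weakened to $\sigma^2\ge(n+q)/4$, or (ii) the bound on $h_Z$ is weakened to any positive constant. Then no statistic $R$ satisfies $\langle v,R-W-E\rangle=o_p(1)$ uniformly over the resulting parameter class and deterministic $v$ with $\|v\|_F=1$.*

## 5 Discussion and Future Directions

With polynomially small leverages and factors polynomially above the noise, a smooth nonlinear link does not limit the exponents of $p$ and $K$ for which efficient inference is possible. Neither a consistent initial estimator nor knowledge of $K$ is needed.

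The main limitation is practical. The number of folds is of order $(m+1)^m$. It does not grow with the sample size, but it is far too large for real data, and we make no claim about finite-sample performance. A version that reuses data across the tree would be valuable.

Three theoretical questions remain. There is a subpolynomial gap between Theorem 1 and the examples in Proposition 2. It would be useful to add a sparse block of $p\gg n$ covariates to the dense block considered here. Planned missingness, which is common in large assessments, would require a different construction of the folds.

# Supplementary Material

Lipschitz constants refer to the Frobenius norm. A matrix is *negligible* if its Frobenius norm is at most $CN^{-3/2}$ w.o.p. Note that $\rho^m\le N^{-2}$, and that

$$
\sqrt{n+q}=N^{-\epsilon/6}\eta\tau,\qquad \eta=N^{-\epsilon/12}\rho. \tag{9}
$$

Both margins in (9) absorb any factor $C$.

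We use three standard facts about sub-Gaussian matrices. Parameters add under sums, even dependent ones, by Hölder's inequality. A fixed linear operator multiplies the parameter by at most its norm. A $C$-sub-Gaussian matrix of size at most $n\times q$ has operator norm at most $C\sqrt{n+q}$ w.o.p., by a net argument.

Put $\varepsilon=Y-\mu(W)$. Let $\bar\varepsilon_{ij}$ be the centered version of $\varepsilon_{ij}\mathbf 1\{|\varepsilon_{ij}|\le M^3\}$. Since $M\ge\log N$, the matrix $\bar\varepsilon$ is $C$-sub-Gaussian and $\varepsilon-\bar\varepsilon$ is negligible.

## A Regular Maps and Block Geometry

The first lemma collects standard facts about matrix functions; see Aleksandrov and Peller (2016).

**Lemma 1.**

*(a) Suppose $|\varphi|\le C$ and $\int|\varphi^{(r)}|\le C$ for $1\le r\le m+3$. If $\varphi$ is odd, then $x\mapsto t\varphi(x/t)$ is $t$-regular. If $\varphi$ is even, then $x\mapsto t\varphi\{(x^\top x)^{1/2}/t\}$, defined through eigenvalues, is $t$-regular.*

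*(b) Sums, compositions, transposes and blocks of $t$-regular maps are $t$-regular, as are their products with fixed matrices of norm at most $C$. If $f_1,f_2$ are $t$-regular and $\|f_1\|,\|f_2\|\le Ct$, then $f_1f_2/t$ is $t$-regular.*

*(c) An odd scalar function with Lipschitz constant $L$ induces an $L$-Lipschitz matrix map.*

*Proof.* For symmetric $A$, Fourier inversion gives

$$
\varphi(A)=\varphi(0)I+\int\widehat{\varphi'}(s)\,\frac{e^{isA}-I}{is}\,ds,\qquad |\widehat{\varphi'}(s)|\le C(1+|s|)^{-m-2}.
$$

By Duhamel's formula, the $r$th derivative of $e^{isA}$ is $(is)^r$ times an average of products of $d_1,\dots,d_r$ and unitary matrices. Its norm is at most $|s|^r\|d_1\|_\bullet\prod_{a\ge2}\|d_a\|$. Integrate this bound and take blocks at $A=t^{-1}\begin{pmatrix}0&x\\x^\top&0\end{pmatrix}$ to obtain (a).

Part (b) follows from the chain and product rules. For (c), apply to the same dilation the identity

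$$
\|\varphi(A)-\varphi(A')\|_F^2=\sum_{a,b}\{\varphi(\lambda_a)-\varphi(\lambda_b')\}^2(u_a^\top u_b')^2,
$$

where $(\lambda_a,u_a)$ and $(\lambda_b',u_b')$ are the eigenpairs. ∎

We choose $\psi$, $\chi$ and $\tau^2g$ of the form $\tau\varphi(\cdot/\tau)$, with $\varphi$ as in part (a). For $\psi$, take $\psi'$ on $[0,\infty)$ to be a narrow bump of height one at the origin, minus a wider bump of equal area and height at most $M^{-2}$. It follows that $\Pi$ is regular, and that $F_S$ is regular uniformly over $\|S_1\|,\|S_2\|\le G$.

Moreover, $\Pi(x)=P_{X_I}x+({\rm id}-\psi)(Q_{X_I}x)$, and the two terms lie in fixed orthogonal subspaces. Hence $\Pi$ is $(1+M^{-2})$-Lipschitz.

We next use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $r\times r$ matrices of norm at most $h$, whose expectation has smallest eigenvalue $\nu$. Its smallest eigenvalue falls below $\nu/2$ with probability at most $re^{-\nu/(8h)}$. Applying this to the rows of orthonormal bases for $Z$ and $\Gamma$ shows that, w.o.p., all groups satisfy

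$$
Z_I^\top Z_I\succeq Z^\top Z/(2G),\qquad \Gamma_J^\top\Gamma_J\succeq\Gamma^\top\Gamma/(2G). \tag{10}
$$

From now on we condition on such groups. For other groups, all sub-Gaussian terms in the statements are defined to be zero.

By (10), leverages within blocks are at most $2GN^{-\epsilon}$. Write $Q_XW=\bar U\Sigma\bar V^\top$ for the compact singular value decomposition. Then

$$
\|Q_{X_I}\bar U_Ic\|_2^2=\min_b\|(\bar Uc-Xb)_I\|_2^2\ge\|c\|_2^2/(2G).
$$

Thus $Q_{X_I}W_{IJ}=Q_{X_I}\bar U_I\Sigma\bar V_J^\top$ has rank $K$, with nonzero singular values at least $\tau/(2G)$. Near $W_{IJ}$, the matrix $\psi(Q_{X_I}x)$ is therefore the residual from the best rank-$K$ approximation of $Q_{X_I}x$. Consequently

$$
\Pi(W_{IJ})=W_{IJ},\qquad D\Pi(W_{IJ})[\Delta]=\Delta-Q_{Z_I}\Delta Q_{\Gamma_J}. \tag{11}
$$

This orthogonal projection maps each $e_ie_j^\top$ to a matrix of norm at most $CN^{-\epsilon/2}$. The same statements hold for the whole matrix, where $D\Pi(W)=P_{\mathcal T}$.

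Call $\xi$ *small* if $\|\xi\|\le C\sqrt{n+q}$ and $\|\xi\|_{\max}\le C\eta$. Splitting an admissible matrix into its tangent and normal parts shows that it is small w.o.p.

## B Corrected Evaluation and Completion

Let $\varrho=\rho$ when $f=\mu$, and let $\varrho=\eta$ when $f$ is regular. For $f=\mu$, the Frobenius version of (8) holds with $t=1$ and $\|d_a\|_{\max}$ in place of $\|d_a\|$. Lemmas 2 and 3 use only the Frobenius version.

**Lemma 2.** *If $f=\mu$ or $f$ is regular, then $f^\sharp(z;\mathbf x)-f(z)$ is $C\varrho$-Lipschitz in $(z,\mathbf x)$.*

*Proof.* Put $c_a=\operatorname{clip}(x_a-z)$. The difference equals

$$
-\int_0^1s\,D^2f(z+sc_0)[c_0,c_0]\,ds+\sum_{r=2}^m\frac1{r!}D^rf(z+c_0)[c_1-c_0,\dots,c_r-c_0].
$$

Every term has at least two clipped arguments. After differentiation in $z$ or in one $c_a$, at least one remains, and it contributes a factor $C\varrho$. Finally, clipping is a projection onto a convex set and is 1-Lipschitz. ∎

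**Lemma 3.** *Let $\xi_0,\dots,\xi_m$ be independent and admissible, and put $x_a^\circ=W+\xi_a$. Condition on a small value of $\xi_0$. Let $f=\mu$, or let $f$ be regular on $\mathcal D$ and possibly dependent on $\xi_0$. Then, for all $z$,*

$$
\mathsf T_f(z;\mathbf x^\circ)=f(W)+Df(x_0^\circ)[z-W]+\zeta_f+b_f.
$$

*Here $\zeta_f$ is $C\varrho$-sub-Gaussian, $b_f$ is negligible, and neither depends on $z$.*

*Proof.* Subtract the order-$m$ Taylor expansion of $f(W)$ about $x_0^\circ$. Its remainder has norm at most $C\|\xi_0\|_F\varrho^m\le CN^{-3/2}$. The terms of order at least two telescope to

$$
\sum_{r=2}^m\frac1{r!}\sum_{a=1}^rD^rf(x_0^\circ)[\xi_1-\xi_0,\dots,\xi_{a-1}-\xi_0,\ \xi_a,\ -\xi_0,\dots,-\xi_0].
$$

In each summand, replace any of $\xi_1,\dots,\xi_{a-1}$ that is not small by zero. This changes nothing w.o.p. The summand is now an operator of norm at most $C\varrho$, independent of $\xi_a$, applied to $\xi_a$. It is therefore $C\varrho$-sub-Gaussian. Let $\zeta_f$ be the sum. ∎

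For a completion step, write $z^*=\ell(W)=(A_1^*,A_0^*,A_2^*)$ and $F^*=W_{IJ}-HW_{I'J}$.

**Lemma 4.** *(a) If $\|z-z^*\|\le2\eta\tau$, then $F_{S(z)}(z^*)=F^*$.*

*(b) If $\|z-z^*\|\le\eta\tau$, then for arbitrary $z'$, $\mathbf z$ and $\mathbf z'$,*

$$
\|\mathcal F(z';\mathbf z')-\mathcal F(z;\mathbf z)\|_F\le C\|z'-z\|_F+C\eta\max_a\|z_a'-z_a\|_F.
$$

*Proof.* (a) Put $S_1^*=Z_IZ_{I'}^+$ and $S_2^*=(\Gamma_J\Gamma_{J'}^+)^\top$. Both have norm at most $\sqrt{2G}$ by (10). Since $S_1^*Z_{I'}=Z_I$ and $S_1^*P_{X_{I'}}=H$,

$$
A_1^*=S_1^*A_0^*,\qquad A_2^*=A_0^*S_2^*,\qquad F^*=S_1^*A_0^*S_2^*.
$$

For $z$ as in (a), we have $\|A_1-S_1^*A_0\|\le\tau$. The unconstrained minimizer in (4) satisfies

$$
S_1=A_1A_0^\top(A_0A_0^\top+\tau^2I)^{-1},\qquad A_1-S_1A_0=\tau^2A_1(A_0^\top A_0+\tau^2I)^{-1}.
$$

Hence $\|S_1\|\le\sqrt{2G}+1/2\le G$, so it is feasible, and $\|A_1-S_1A_0\|\le G\tau$. The same argument applies to $S_2$. The matrices

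$$
R_1=A_1^*-S_1A_0^*,\qquad R_2=A_2^*-A_0^*S_2
$$

therefore have norm at most $2G\tau$, and $\chi$ leaves them unchanged. Also $g(A_0^*)^\top=(A_0^*)^+$. The last term of $F_S(z^*)$ is thus $(S_1^*-S_1)A_0^*(S_2^*-S_2)$, and expanding it proves (a).

(b) We first bound the change in $S$. For feasible $S$, put $\Theta(S)=(\tau S_1,\tau S_2,R_1,R_2)$. We claim that

$$
\|\Theta\{S(z')\}-\Theta\{S(z)\}\|_F\le C\|z'-z\|_F\quad\text{for all $z'$, whenever }\|z-z^*\|\le2\eta\tau. \tag{12}
$$

Write $\Delta=S_1'-S_1$, $e_i=A_i'-A_i$ and $r=S_1A_0-A_1$. Subtracting the two variational inequalities for (4) gives

$$
\tau^2\|\Delta\|_F^2+\|\Delta A_0'\|_F^2\le-\langle r,\Delta e_0\rangle-\langle S_1e_0-e_1,\Delta A_0'\rangle.
$$

Since $\|r\|\le G\tau$, we obtain $\tau\|\Delta\|_F+\|\Delta A_0'\|_F\le C\|z'-z\|_F$. Furthermore,

$$
\|\Delta A_0^*\|_F\le\|\Delta A_0'\|_F+2G\|e_0\|_F+2\eta\tau\|\Delta\|_F.
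$$

Together with the transposed argument for $S_2$, this proves (12).

Next we bound the effect of changing $S$. For $\delta=(\delta_1,\delta_0,\delta_2)$,

$$
F_S(z^*+\delta)=F^*-R_1(S_2^*-S_2)+\Phi(\delta,\Theta),
$$

where

$$
\Phi=S_1\delta_2+\delta_1S_2-S_1\delta_0S_2+\chi(R_1+\delta_1-S_1\delta_0)\,g(A_0^*+\delta_0)^\top\chi(R_2+\delta_2-\delta_0S_2).
$$

By Lemma 1, $\Phi$ is jointly regular in $(\delta,\Theta)$ on the convex set where $\|\delta\|\le\tau$ and $\|S_1\|,\|S_2\|\le G$. Also $R_1(S_2^*-S_2)=(S_1^*-S_1)R_2$. Changing $S_1$ in the first form and $S_2$ in the second shows that $F_S(z^*)$ is $C$-Lipschitz in $\Theta(S)$.

Now fix $z$ with $\|z-z^*\|\le\eta\tau$, and fix any inputs. The difference $F_S^\sharp(z;\mathbf z)-F_S(z^*)$ is a sum of derivatives, or integrals of derivatives, of $\Phi$ in $\delta$, of orders $1$ to $m$. Their base points and directions have norm at most $2\eta\tau$. By joint regularity, this difference is $C\eta$-Lipschitz in $\Theta$.

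To conclude, first change $\mathbf z$ to $\mathbf z'$ with $z$ fixed. Both clipped pilots are within $2\eta\tau$ of $z^*$, so $F_S(z^*)$ does not change, by (a). The preceding paragraph, (12) and Lemma 2 bound the change in $\mathcal F$ by $C\eta\max_a\|z_a'-z_a\|_F$.

Then change $z$ to $z'$. The clipped pilot moves by at most $2\|z'-z\|_F$. By (12), replacing $S$ while still evaluating at $z$ costs at most $C\|z'-z\|_F$. Moving the evaluation point with the new $S$ fixed costs the same, by regularity of $F_S$ and Lemma 2. ∎

## C Proof of Proposition 1

The map $x\mapsto x-\mu(x)/M$ is $(1-M^{-2})$-Lipschitz. By Lemma 2, the Lipschitz constant of (5) is at most

$$
(1+M^{-2}+C\eta)(1-M^{-2}+C\rho)\le1-M^{-4}/2.
$$

The same lemma shows that (5) is $C\rho$-Lipschitz in $\mathbf x$. Hence so is its fixed point.

Suppose that the inputs are $x_a=W+\xi_a+e_a$, with $\xi_a$ admissible and $\|e_a\|_F\le\delta$ w.o.p. The subtrees use disjoint folds, so the $\xi_a$ and the responses on $\Omega$ are independent. We show that the output has the same form, with $\delta$ replaced by $C\rho\delta+CN^{-3/2}$.

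*Ideal inputs.* First run Algorithm 1 on $x_a^\circ=W+\xi_a$. Condition on $\xi_0$. If it is not small, define the new admissible matrix to be zero; this case has probability $O(N^{-A})$ for every $A$. Assume now that it is small.

Consider the fixed-point equation without clipping. Write its unknown as $W+u$, and the argument of the denoiser as $W+v$. By Lemma 3 and (11), it becomes

$$
v=\mathcal Bu+M^{-1}(\varepsilon-\zeta_\mu-b_\mu),\qquad u=\mathcal Av+\zeta_\Pi+b_\Pi
$$

on $\Omega$, where $\mathcal A=D\Pi(x_0^\circ)$ and $\mathcal B=I-D\mu(x_0^\circ)/M$. These operators are fixed given $\xi_0$, and $\|\mathcal A\|\|\mathcal B\|\le1-M^{-4}$. Up to negligible terms, the solution is

$$
\bar v=(I-\mathcal B\mathcal A)^{-1}\{\mathcal B\zeta_\Pi+M^{-1}(\bar\varepsilon-\zeta_\mu)\},\qquad \bar u=\mathcal A\bar v+\zeta_\Pi.
$$

Both matrices are $C$-sub-Gaussian. Since $\|\mathcal A-D\Pi(W)\|\le C\eta$, the matrix $\bar u-D\Pi(W)\bar v$ is $C\eta$-sub-Gaussian. The leverage bound following (11) then gives $\|u\|_{\max}\le C\eta$ w.o.p. Also $\|v\|\le C\sqrt{n+q}$ w.o.p. By (9), no clip is active at this solution. By uniqueness, it is the fixed point in Step 1.

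We proceed through Step 2 by induction. Suppose each block already computed equals the true block, plus a $C$-sub-Gaussian matrix, plus a negligible one. By (9), w.o.p. the next triple is within $\eta\tau$ of $z^*$ and no clip is active. Then $S=S\{\ell(x_0^\circ)\}$ depends only on $\xi_0$. Lemma 4(a), and Lemma 3 applied to $F_S\circ\ell$, show that the new block has the same form. There are fewer than $G^2$ such steps, so the constants remain of the form $C$.

The completed matrix is thus $W+\bar\xi$ plus a negligible term, with $\bar\xi$ being $C$-sub-Gaussian. Again no clip is active in Step 3, w.o.p. By Lemma 3, its output is $W+\xi^+$ plus a negligible term, where

$$
\xi^+=D\Pi(x_0^\circ)\bar\xi+\zeta_\Pi
$$

and $\Pi$ now acts on the whole matrix. Since $\|D\Pi(x_0^\circ)-P_{\mathcal T}\|\le C\eta$, the matrix $\xi^+$ is admissible.

*Actual inputs.* Replacing $\mathbf x^\circ$ by $\mathbf x$ changes the fixed point by at most $C\rho\delta$. Apply Lemma 4(b) at each completion, taking the ideal triple as $z$. Then apply Lemma 2 in Step 3. The final output changes by at most $C\rho\delta$, as required.

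At the leaves, take $\xi=0$ and $e=-W$, so that $\delta=M\sqrt N$. Iterating at most $m$ times proves the proposition. In particular, each replicate equals $W$ plus an admissible matrix plus a negligible one. ∎

## D Proofs of Theorems 1 and 2

**Theorem 1.** W.o.p., all actual and ideal replicates are within $\rho$ of $W$ entrywise, and $\|\varepsilon\|_{\max}\le M^3$. On this region, (6) is $C$-Lipschitz in the replicates. We may therefore use the ideal replicates at a negligible cost. By Lemma 3, on $O_b$ and up to a negligible term,

$$
R=W+\frac{\bar\varepsilon-\zeta_\mu}{\mu'(W+\xi_0^{(b)})}=W+\bar E+\zeta^{(b)},\qquad \bar E=\frac{\bar\varepsilon}{\mu'(W)}, \tag{13}
$$

where

$$
\zeta^{(b)}=\bar\varepsilon\Big\{\frac1{\mu'(W+\xi_0^{(b)})}-\frac1{\mu'(W)}\Big\}-\frac{\zeta_\mu}{\mu'(W+\xi_0^{(b)})}.
$$

Set $\zeta^{(b)}=0$ off $O_b$, and also when $\xi_0^{(b)}$ is not small. The responses on $O_b$ are independent of $\xi_0^{(b)}$. Hence $\zeta^{(b)}$ is $C\rho$-sub-Gaussian given $\xi_0^{(b)}$. Take $\zeta=\zeta^{(1)}+\zeta^{(2)}$, and note that $E-\bar E$ is negligible and $C\rho\le N^{-\epsilon/5}$. ∎

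**Theorem 2.** The operator inverted in (2) has smallest eigenvalue at least $M^{-3}$. Thus, for $x,x'\in\mathcal D$ within $\rho$ of $W$ entrywise, $\|\mathcal P(x)\|\le C$ and

$$
\|D\phi(x)\mathcal P(x)-D\phi(x')\mathcal P(x')\|\le C\big(\|x-x'\|_{\max}+\|x-x'\|/\tau\big). \tag{14}
$$

Also $\|R-x_1^{(0)}\|_F\le C\sqrt N$ w.o.p. Using ideal replicates and (13) in (7) therefore changes $\hat\phi$ by at most $C/N$ w.o.p.

Write $\xi=\xi_1^{(0)}$. By Lemma 3 and independence of $\xi$ and $\xi_0^{(0)}$, the first term of (7) equals $\phi(W)+D\phi(W)\xi$, up to a $C\eta$-sub-Gaussian term and a negligible one.

Given $\xi_0^{(b)}$, the matrix $(\bar E+\zeta^{(b)}-\xi)\mathbf 1_{O_b}$ is $C$-sub-Gaussian. By (14), replacing the operator applied to it by $D\phi(W)\mathcal P$ costs a $C\rho$-sub-Gaussian term. As before, these error terms are set to zero when the relevant pilot is not small. What remains of $\hat\phi-\phi(W)$ is

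$$
D\phi(W)\big[\mathcal P\bar E+\mathcal P(\zeta^{(1)}+\zeta^{(2)})+(I-\mathcal P)\xi\big].
$$

Since $(I-\mathcal P)\xi=(I-\mathcal P)(I-P_{\mathcal T})\xi$, admissibility gives the expansion.

For scalar $\phi$, the leading term is $\langle\omega,E\rangle$ with $\omega=\mathcal P^*\nabla\phi(W)$. We have $P_{\mathcal T}\omega=P_{\mathcal T}\nabla\phi(W)$, so $\|\omega\|_F\ge1/C$. Moreover $\omega\in\mathcal I\mathcal T$, so Assumption 2 gives $\|\omega\|_{\max}\le CN^{-\epsilon/2}\|\omega\|_F$. Lyapunov's condition follows from Assumption 1. The standard deviation $\|\mathcal I^{-1/2}\omega\|_F$ is at least $1/C$, and by (14) it differs from $\widehat{\rm se}(\phi)$ by at most $C\rho$ w.o.p. This proves normality. ∎

## E Proof of Theorem 3

Write $\beta=Be_k$ and $a_Z=Z(Z^\top Z)^{-1}e_k$. Then $W^\top a_Z=\beta$ and $P_Xa_Z=a_X$.

*Two regular functionals.* On $\mathcal D$, the matrix $Q_Xx$ has $K$ singular values above $3\sigma/4$, and the others are below $\tau/4$. Hence

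$$
I-\Lambda(x)=\varphi\{(x^\top Q_Xx)^{1/2}/\sigma\},
$$

where $\varphi$ is an even smooth function equal to one on $[0,1/3]$ and zero beyond $2/3$. By Lemma 1, both $\sigma\Lambda(x)$ and $\Psi(x)=Q_Xx\{I-\Lambda(x)\}$ are $\sigma$-regular on $\mathcal D$. They are therefore regular there. Also $\Lambda(W)=P_\Gamma$, $\Psi(W)=0$ and $D\Psi(W)[\Delta]=Q_Z\Delta Q_\Gamma$.

Put $\phi(x)=d(x)+\Lambda(x)\beta$. Since $a_X=a_Z-Q_Xa_Z$,

$$
\phi(x)=\beta+\{I-\Lambda(x)\}(x-W)^\top a_Z-\Psi(x)^\top a_Z.
$$

Thus $\phi/\|a_Z\|_2$ is regular on $\mathcal D$, with

$$
\phi(W)=\beta,\qquad \nabla\phi_j(W)=a_Ze_j^\top Q_\Gamma.
$$

The estimator (7) is linear in the functional, so $\hat\phi=\hat d+\hat\Lambda\beta$. Theorem 2 and a union bound give, w.o.p.,

$$
\hat h:=\|\hat\Lambda\|_{\max}\le h_\Gamma+C/\sigma,\qquad \nu:=\|\hat\phi-\beta\|_\infty\le C\|a_Z\|_2,
$$

and

$$
\max_j\big|\hat\phi_j-\beta_j-\langle\mathcal P^*\nabla\phi_j(W),E\rangle\big|\le C\rho\|a_Z\|_2. \tag{15}
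$$

*Comparison with the oracle.* Since $Z^\top\omega_j=e_k$, we have $P_Z\omega_j=a_Z$. Both $\|\omega_j\|_2$ and ${\rm se}_{jk}$ are within a factor $C$ of $\|a_Z\|_2$. Furthermore,

$$
P_{\mathcal T}(\omega_je_j^\top)=a_Ze_j^\top Q_\Gamma+\omega_je_j^\top P_\Gamma.
$$

The operator $\mathcal P^*=\mathcal P^*P_{\mathcal T}$ fixes $\mathcal I\mathcal T$ pointwise, and $\omega_je_j^\top\in\mathcal I\mathcal T$. Therefore

$$
\|\mathcal P^*\nabla\phi_j(W)-\omega_je_j^\top\|_F=\|\mathcal P^*(\omega_je_j^\top P_\Gamma)\|_F\le CN^{-\epsilon/2}\|a_Z\|_2. \tag{16}
$$

*The unknown support.* We use a coherence argument in the manner of Donoho and Huo (2001). Let $\Delta=\hat b-\beta$ and $t=\|(I-\hat\Lambda)\Delta\|_\infty$. Comparing the objective values at $\hat b$ and $\beta$ gives

$$
t+\lambda(\|\Delta\|_1-2s_k\|\Delta\|_\infty)\le2\nu.
$$

Also $\|\Delta\|_\infty\le t+\hat h\|\Delta\|_1$. By Assumption 4, $s_k\hat h\le s_k\lambda\le CN^{-\epsilon/2}\le1/4$. It follows that $t+\lambda\|\Delta\|_1\le4\nu$, and hence

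$$
\|\hat\Lambda\Delta\|_\infty\le4N^{-\epsilon/2}\nu,\qquad \|\Delta\|_\infty\le5\nu.
$$

Since $\tilde\beta_{jk}=\hat\phi_j+(\hat\Lambda\Delta)_j$, equations (15) and (16) prove the expansion.

*The standard error.* Replacing $\beta$ by $\hat b$ in $\phi_j$ changes its gradient on $\mathcal D$ by at most

$$
C\|\Delta\|_2/\sigma\le C\nu\sqrt q/\sigma\le CN^{-\epsilon/2}\|a_Z\|_2.
$$

Together with (14) and (16), this gives $|\widehat{\rm se}_{jk}/{\rm se}_{jk}-1|\le C\rho$. Finally, $\|\omega_j\|_\infty\le CN^{-\epsilon/2}\|\omega_j\|_2$. Lyapunov's theorem applies to $\omega_j^\top Ee_j$, whose variance is ${\rm se}_{jk}^2$. ∎

## F Proof of Proposition 2

(i) Let $X$ be the intercept and $\theta=n^{-1/2}$. Under $\mathbb P_1$, let $w_{ij}=1+\theta u_i\gamma_j$, where the $u_i$ and $\gamma_j$ are independent random signs. With probability tending to one, $\sigma^2\ge n/2$ and the leverages are $O(1/n)$.

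Write $\mu(w_{ij})=\bar\mu+bu_i\gamma_j$ and $\bar V=\bar\mu(1-\bar\mu)$. Under $\mathbb P_0$, let $K=0$ and $w_{ij}=w_0:=\mu^{-1}(\bar\mu)$. With $\kappa=b^2/\bar V$, Taylor expansion gives

$$
n\kappa\to\mu'(1)<1,\qquad n(w_0-1)\to\frac{\mu''(1)}{2\mu'(1)}\ne0.
$$

Let $S,S'$ be independent sums of $n$ random signs. The likelihood ratio for $Y$ has second moment under $\mathbb P_0$ at most

$$
\mathbb Ee^{\kappa SS'}\le\mathbb Ee^{n\kappa^2S^2/2}\le(1-n^2\kappa^2)^{-1/2}.
$$

Thus the law of $Y$ under $\mathbb P_1$ is contiguous to its law under $\mathbb P_0$.

Take $v=\mathbf 1\mathbf 1^\top/n$ and $T=(n\bar V)^{-1}\sum_{ij}(y_{ij}-\bar\mu)$. The assumed property gives $\langle v,R\rangle=nw_0+T+o_p(1)$ under $\mathbb P_0$, and hence under $\mathbb P_1$.

Under $\mathbb P_1$, however, $n^{-1}\sum_{ij}u_i\gamma_j=O_p(1)$ and $\mu'(w_{ij})=\bar V+O(\theta)$. So $\langle v,W+E\rangle=n+T+o_p(1)$, and the assumed property gives $\langle v,R\rangle=n+T+o_p(1)$. This contradicts $n(w_0-1)\not\to0$.

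(ii) Let $K=0$, and let $X$ consist of the intercept and the indicator of the first $r$ subjects, where $r$ is fixed and large. Then $h_Z=1/r$ for large $n$. Compare $W=0$ with the matrix that has $w_{i1}=1$ for $i\le r$ and zeros elsewhere. The two laws are mutually contiguous. The event $\{y_{11}=1\}$ has probability at least $1/2$ under both. On it, $w_{11}+E_{11}$ equals $2$ in the first model and $2+e^{-1}$ in the second. No statistic $R_{11}$ can approximate both values. ∎
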